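# Single Proxy Control without Deterministic Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a dose-response curve from one proxy of a hidden confounder, when the mechanism generating the proxy is unknown. Xu and Gretton (2025) proved that recovery is possible if the outcome is a deterministic function of treatment and confounder. For noisy outcomes they obtained a bias bound. We prove exact identification, of the entire interventional distribution, under independent additive noise. The noise law is unknown, may change with the treatment, and need only have mean zero. We require a complete proxy, an informative outcome, strict overlap, and $\mathbb E\exp(|X|^p)<\infty$ for some $p>1$, where $X$ is the noise-free outcome. The result is false for $p=1$, and false if strict overlap is weakened to finite moments of all orders. A second theorem dispenses with strict overlap and recovers the deterministic result as a special case. For bounded $X$ we give a consistent kernel estimator.

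## 1 Introduction

A hidden common cause of treatment and outcome makes regression misleading as a guide to intervention. Often the data contain one indirect trace of that cause, such as a test score for ability or a scan for disease severity. One such proxy is in general insufficient to remove the bias (Kuroki and Pearl, 2014), so some further structure is needed.

Xu and Gretton (2025) supply this structure by requiring $Y=\gamma_A(U)$: the outcome is an exact function of the treatment $A$ and the confounder $U$. This excludes even measurement error in $Y$. For $Y=\gamma_A(U)+\varepsilon$ with $|\varepsilon|\le M$, their Theorem 3.4 bounds the bias by a multiple of $M$, provided that a bridge function exists and a stability condition holds. They leave further analysis of the stochastic case open.

We show that independent additive noise does not destroy identification. Theorem 3.1 identifies the interventional distribution for discrete or continuous treatments. It uses no bridge function, no model for the proxy, and no knowledge of the noise law. Theorem 3.2 and Corollary 3.3 work at a single treatment level and contain the main theorem of Xu and Gretton as the case $\varepsilon=0$. Proposition 3.4 shows that the tail exponents in both theorems are optimal.

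Section 2 describes the model, Section 3 states the identification results, and Section 4 gives the estimator. The longer proofs are in the appendices.

**Related Work.** *Proxy causal learning* allows stochastic outcomes but uses two proxies (Miao et al., 2018). With one proxy, Kuroki and Pearl (2014) and Vollmer et al. (2026) assume that the law of the proxy given the confounder is known. Kivva et al. (2023) assume a linear non-Gaussian model. Jung (2026) needs a proxy made of several blocks, and a representation that balances a held-out block. *Single proxy control* (Park et al., 2024) assumes that the proxy is independent of a binary treatment given a potential outcome. That independence is generally lost when noise is added to the outcome.

Our first step comes from *deconvolution with unknown noise*. Gassiat et al. (2022) identify a signal with two dependent components by comparing complex zeros of Laplace transforms and applying Hadamard's theorem. We adapt their argument in Lemma A.2, with completeness in place of their dependence condition. Their theorem requires tails lighter than Gaussian, which means $p>2$. For $p\le2$, one treatment level need not determine the noise. Our main technical contribution covers $1<p\le 2$ by comparing treatment levels through commuting differential operators. Schennach and Hu (2013) also obtain identification from independent errors, in a regression whose covariate has additive measurement error.

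## 2 Preliminaries

**Notation.** The treatment $A$, confounder $U$ and proxy $W$ take values in standard Borel spaces, and $Y$ is real. We write $\mathbb E_a$ for expectation given $A=a$. The law of $U$ is $\mu$, and its law given $A=a$ is $\mu_a$. The letter $g$ denotes a bounded measurable real function of $W$.

### 2.1 Problem Setting

We observe $(A,Y,W)$. The first two assumptions are those of Xu and Gretton, with the null sets made explicit.

**Assumption 2.1.** $W\perp\!\!\!\perp(A,Y)\mid U$.

**Assumption 2.2.** For every $a$, the measures $\mu_a$ and $\mu$ have the same null sets, and any $l\in L^2(\mu_a)$ with $\mathbb E_a[l(U)\mid W]=0$ vanishes almost everywhere.

The third replaces their deterministic confounding assumption.

**Assumption 2.3.** $Y=X+\varepsilon$, where $X=\gamma_A(U)$ and $\gamma_a\in L^1(\mu)\cap L^1(\mu_a)$. Given $A=a$, the noise $\varepsilon$ is independent of $U$ and has a law $\nu_a$ with mean zero.

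We call $X$ the *signal* and put $\rho_a=d\mu_a/d\mu$. By Assumption 2.1, $\varepsilon$ is independent of $(U,W)$ given $A=a$. The *interventional distribution* $Q_a$ is the convolution of $\nu_a$ with the law of $\gamma_a(U)$ under $\mu$. Its mean is the structural function, or dose-response curve,
$$f_{\rm struct}(a)=\mathbb E[\gamma_a(U)].$$

Two models are *equivalent* if they have the same law of $A$ and the same law of $(Y,W)$ given $A=a$ for every $a$. (If only the joint laws agree, first discard a null set of treatments.) A quantity is *identified* under a list of conditions if it is the same in any two equivalent models satisfying that list. The two models may have different latent spaces, proxy mechanisms, noise laws, and constants in the conditions.

We say that the outcome is *informative at $a$* if $\gamma_a$ is injective on a set of full $\mu$-measure. Every measurable function of $U$ is then almost surely a measurable function of $\gamma_a(U)$. Xu and Gretton instead require that $\mathbb E_a[l(U)\mid Y]=0$ force $l=0$. Their condition implies ours: embed the latent space in $[0,1]$ and take $l(U)=U-\mathbb E_a[U\mid X]$. The two conditions coincide when $\varepsilon=0$.

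### 2.2 Reproducing Kernel Hilbert Space

In Section 4 only, $W\in\mathbb R^d$ and $\phi$ is the feature map of a Gaussian kernel. This map is bounded and Lipschitz, and the embedding $m\mapsto\int\phi\,dm$ is injective on finite signed measures (Sriperumbudur et al., 2011). We extend it linearly to complex measures.

## 3 Identification

Our main result is the following.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. Suppose that, for every $a$, the outcome is informative at $a$ and*
$$\mathbb E_a\exp(|X|^p)<\infty\quad\text{for some }p>1.\tag{1}$$
*Then $Q_a$, and hence $f_{\rm struct}(a)$, is identified for every $a$ under each one of the following conditions.*

*(i) Strict overlap: for each $a$, $\rho_a$ is bounded away from $0$ and $\infty$.*

*(ii) Assumption 2.2 holds with $L^1$ in place of $L^2$, and there are three treatments $a_1,a_2,a_3$ such that no two of $\gamma_{a_1},\gamma_{a_2},\gamma_{a_3}$ are almost everywhere affine functions of each other.*

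The noise may be discrete or heavy-tailed, and its characteristic function may vanish. For a binary treatment, (i) says that the propensity score $\mathbb P(A=1\mid U)$ stays away from $0$ and $1$.

The proof is in Appendix B. Completeness forces the Laplace transforms of the signals in two equivalent models to agree up to a factor $e^{q_a(z)}$, with $q_a$ a polynomial. If $q_a\neq0$, the two latent variables are linked by an integral kernel that solves a differential equation. Since the proxy mechanism does not depend on the treatment, the same kernel must solve the equations of different treatments. This forces an affine relation between the responses and a log-quadratic ratio between the confounder laws. Condition (ii) excludes the former. Condition (i) excludes the latter unless there is no confounding.

**The linear setting.** Let $U$ be Gaussian, let $W$ be $U$ plus independent Gaussian error, and let $Y=\alpha A+\beta U+\varepsilon$ with $\beta\ne0$. If $A$ is binary with strict overlap, Theorem 3.1(i) identifies the effect, even for Gaussian $\varepsilon$. The analyst need not know that anything is linear or Gaussian. Condition (i) also covers the low-dimensional benchmark of Xu and Gretton, at every level of added outcome noise.

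**Identification at one treatment level.** If the signal or the noise has tails lighter than Gaussian, the noise can be removed without strict overlap or an informative outcome.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold and fix $a$. Both $\nu_a$ and the law of $(X,W)$ given $A=a$ are identified under each one of the following conditions.*

*(S) $\mathbb E_a e^{cX^2}<\infty$ for all $c>0$.*

*(N) $\mathbb E_a e^{c\varepsilon^2}<\infty$ for all $c>0$, and $\mathbb E_a e^{2\operatorname{Re}(z)X}<\infty$ at every complex zero $z$ of $\mathbb E_a e^{z\varepsilon}$.*

For uniform noise all the zeros are imaginary, so (N) places no restriction on the signal. Once the noise is removed, the bridge and weighting arguments of Park et al. (2024) apply; the weighting equation goes back to D'Haultfœuille (2010).

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that the outcome is informative at $a$, or that $W\perp\!\!\!\perp A\mid\gamma_a(U)$. Let $\omega_a$ be the density of the law of $\gamma_a(U)$ under $\mu$ with respect to its law under $\mu_a$.*

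*(a) Every $h$ that is integrable under $\mathbb E$ and $\mathbb E_a$ and solves $\mathbb E_a[h(W)\mid X]=X$ satisfies $\mathbb E[h(W)]=f_{\rm struct}(a)$.*

*(b) If $\mathbb E_a[\omega_a(X)^2]<\infty$, then $\omega_a$ is the only square-integrable solution of*
$$\mathbb E_a[\omega(X)g(W)]=\mathbb E[g(W)]\quad\text{for all }g,\tag{2}$$
*and $Q_a=(\omega_a\,\mathbb P_{X\mid A=a})*\nu_a$.*

Both equations involve only identified laws. When $\varepsilon=0$, condition (N) holds trivially and (a) is Theorem 3.3 of Xu and Gretton.

**Sharpness of the conditions.** The hypotheses on tails and overlap cannot be weakened in the natural ways. Part (b) below is a variant of the Gaussian non-identification noted by Kuroki and Pearl (2014).

**Proposition 3.4.**

*(a) For every $c>0$, Theorem 3.1 fails if (1) is replaced by $\mathbb E_a e^{c|X|}<\infty$, even when both (i) and (ii) hold.*

*(b) Theorem 3.1(i) fails if $\rho_a$ and $1/\rho_a$ are only required to have finite moments of all orders. Both parts of Theorem 3.2 fail if "for all $c>0$" is replaced by "for some $c>0$".*

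*Proof.* In each part we construct variables $(A,R,V,Y)$ such that $A\perp\!\!\!\perp V\mid R$ and $Y$ is a function of $(A,R)$. We set $W=V$. The choices $U=R$ and $U=V$ then give equivalent models satisfying Assumption 2.1. Completeness is trivial for $U=V$.

(a) Let $(A,R,V)$ have density proportional to $(1+2ar)\mathbf 1(r<v)$ on $[0,1]\times(0,1)^2$. Put $F_a(r)=r(1+ar)$ and $Y=\log F_A(R)$.

With $U=R$ there is no noise. The proxy is $L^1$-complete, because $\int_0^v l(r)(1+2ar)\,dr=0$ for almost all $v$ forces $l=0$. Given $(A,V)$, the ratio $F_A(R)/F_A(V)$ is uniform on $(0,1)$. So with $U=V$ we have $\gamma_a=\log F_a-1$, and $1-\varepsilon$ is an independent standard exponential variable.

The densities of $\mu_a$ in the two models are proportional to $(1+2ar)(1-r)$ and $v(1+av)$, so (i) holds. The functions $\log u+\log(1+au)$ are increasing. An affine relation between two of them must have slope one, as $u\to0$ shows, and then the two values of $a$ agree. So (ii) holds.

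In both models $\mathbb E_ae^{|X|/2}<\infty$, and rescaling $Y$ gives any prescribed $c$. However, $f_{\rm struct}(a)-f_{\rm struct}(0)$ is $\mathbb E\log(1+aR)$ in one model and $\mathbb E\log(1+aV)$ in the other. These differ for every $a>0$, since $R<V$.

(b) Let $(A,V,R)$ have density proportional to $\exp\{(a+v)r-r^2/2\}$ on $[0,1]^2\times\mathbb R$, and put $Y=R$.

With $U=R$ there is no noise, and $f_{\rm struct}$ is constant. Completeness follows from uniqueness of Laplace transforms. Here $\mathbb E_ae^{X^2/4}<\infty$, and $\rho_a(r)^{\pm1}\le Ce^{|r|}$ has all moments.

With $U=V$ we have $Y=A+V+\varepsilon$ with independent standard Gaussian noise, so $f_{\rm struct}$ has slope one. The signal and $\rho_a^{\pm1}$ are bounded. In both models the outcome is informative and $\mathbb E_ae^{z\varepsilon}$ has no zeros. ∎

In (b), one model satisfies (N) and the other satisfies (S). The analyst must therefore choose one of these two conditions.

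## 4 Methods

Fix $a$ and suppose that $|X|\le B$ for a known $B$. Given independent observations $(A_i,Y_i,W_i)_{i\le n}$, we first estimate the joint law of signal and proxy, and then solve (2).

### 4.1 Two-Stage Approach

Choose weights $\beta_i\ge0$ that sum to one and depend only on $A_1,\dots,A_n$, such as nearest-neighbour weights around $a$. For a metric $\operatorname{dist}$ on treatments, put
$$\delta_n=\sum_i\beta_i^2+\Big(\sum_i\beta_i\operatorname{dist}(A_i,a)\Big)^2.$$
Let $\hat P$ give mass $\beta_i$ to $(Y_i,W_i)$. Square brackets denote integration against a measure. For a law $\Lambda$ on $[-B,B]\times\mathbb R^d$, define
$$\mathcal L_n(\Lambda)=\int_{-1}^1\big\|\hat P[e^{ity}\phi(w)]\,\Lambda[e^{itx}]-\hat P[e^{ity}]\,\Lambda[e^{itx}\phi(w)]\big\|^2dt+\big(\Lambda[x]-\hat P[y]\big)^2,$$
$$J(\Lambda)=\int_{\mathbb C}\log\big|\Lambda[e^{zx}]\big|\,e^{-|z|^2}\,d^2z .$$
The loss is a kernel version of the contrast of Gassiat et al. (2022), in which the noise cancels. By itself it does not rule out a candidate that retains some noise. The penalty $J$ does so: it is a weighted count of the zeros of the Laplace transform.

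For $\mathbf x\in[-B,B]^n$, let $\Lambda_{\mathbf x}$ give mass $\beta_i$ to $(x_i,W_i)$. Let $\Omega$ be a compact subset of $C[-B,B]$, such as a Hölder ball. Choose measurable minimizers
$$\hat{\mathbf x}\in\arg\min_{\mathbf x}\ \mathcal L_n(\Lambda_{\mathbf x})+\sqrt{\delta_n}\,J(\Lambda_{\mathbf x}),$$
$$\hat\omega\in\arg\min_{\omega\in\Omega}\Big\|\sum_i\beta_i\omega(\hat x_i)\phi(W_i)-\frac1n\sum_i\phi(W_i)\Big\|.$$
The estimate is $\hat f(a)=\sum_i\beta_i\hat\omega(\hat x_i)\hat x_i$.

### 4.2 Consistency

**Proposition 4.1.** *Assume the setting of Corollary 3.3, with $|X|\le B$, $\omega_a\in\Omega$ and $\sup_b\mathbb E_bY^2<\infty$. Suppose that, for all $b$, the laws of $(X,Y,W)$ given $A=b$ and given $A=a$ are within 1-Wasserstein distance $C\operatorname{dist}(a,b)$. If $\delta_n\to0$ in probability, then $\hat f(a)\to f_{\rm struct}(a)$ in probability.*

Appendix C gives the proof. The first stage is not convex, and we make no claim about its computational cost or convergence rate.

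## 5 Conclusion

A single proxy with an unknown mechanism can identify causal effects when the outcome is noisy. Under strict overlap and an informative outcome, identification holds for signal tails $\exp(-|x|^p)$ with any $p>1$ and fails at $p=1$. Our results require the noise to be independent of the confounder given the treatment, which the bias bound of Xu and Gretton does not. We do not know whether (1) can be weakened to finiteness of all exponential moments.

## References

Burchnall, J. L. and Chaundy, T. W. (1923). Commutative ordinary differential operators. *Proc. London Math. Soc.* (2) 21.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154.

Dixmier, J. (1968). Sur les algèbres de Weyl. *Bull. Soc. Math. France* 96.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

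Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

Kivva, Y., Salehkaleybar, S. and Kiyavash, N. (2023). A cross-moment approach for causal effect estimation. arXiv:2306.06263.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Park, C., Richardson, D. B. and Tchetgen Tchetgen, E. J. (2024). Single proxy control. *Biometrics* 80.

Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108.

Sriperumbudur, B. K., Fukumizu, K. and Lanckriet, G. R. G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *JMLR* 12.

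Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

Xu, L. and Gretton, A. (2025). Kernel single proxy control for deterministic confounding. *AISTATS*. arXiv:2308.04585.

## A Identifiability at One Treatment Level

In Appendices A and B we compare two equivalent models and mark the second with tildes. Put
$$l_g(u)=\mathbb E[g(W)\mid U=u],\qquad \Phi_a(z;g)=\mathbb E_a[e^{zX}g(W)].$$
By Assumption 2.1, conditioning also on $A=a$ does not change $l_g$. Applying Assumption 2.2 to the real and imaginary parts of $e^{z\gamma_a}$ gives
$$\mathbb E_ae^{2\operatorname{Re}(z)X}<\infty\quad\Longrightarrow\quad\Phi_a(z;g)\ne0\text{ for some }g.\tag{3}$$

We use the following standard form of Hadamard's argument.

**Lemma A.1.** *Let $F,\tilde F$ be entire, equal to $1$ at $0$, and bounded in modulus by $e^{m(r)}$ on $|z|=r$. If $F/\tilde F$ has no zeros or poles, then $F=e^q\tilde F$, where $q(z)=\sum_{j\ge1}c_jz^j$ and $|c_j|r^j\le8m(r)$ for all $r>0$.*

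*Proof.* The ratio has an entire logarithm $q$ with $q(0)=0$. By Jensen's formula, $\log|F|$ has nonnegative mean on $|z|=r$, so $\big|\log|F|\big|$ has mean at most $2m(r)$. The same holds for $\tilde F$. Hence $|\operatorname{Re}q|$ has mean at most $4m(r)$. Now use $c_jr^j=\pi^{-1}\int_0^{2\pi}\operatorname{Re}q(re^{it})e^{-ijt}dt$. ∎

**Lemma A.2.** *If both models satisfy (1) at $a$, there is a real polynomial $q_a$ with $q_a(0)=q_a'(0)=0$ such that*
$$\Phi_a(z;g)=e^{q_a(z)}\tilde\Phi_a(z;g)\quad\text{for all }z\in\mathbb C\text{ and all }g.\tag{4}$$
*If both satisfy (S), then $q_a=0$. Whenever $q_a=0$, the models have the same $\nu_a$ and the same law of $(X,W)$ given $A=a$.*

*Proof.* By (1), the transforms are entire. For real $t$, equivalence gives
$$\Phi_a(it;g)\,\mathbb E_ae^{it\varepsilon}=\mathbb E_a[e^{itY}g(W)]=\tilde\Phi_a(it;g)\,\mathbb E_ae^{it\tilde\varepsilon}.\tag{5}$$
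The noise factors are nonzero near $t=0$. Hence $\Phi_a(z;g)\tilde\Phi_a(z;1)=\tilde\Phi_a(z;g)\Phi_a(z;1)$ on a segment of the imaginary axis, and therefore on $\mathbb C$.

Thus the meromorphic function $\Gamma=\Phi_a(\cdot;1)/\tilde\Phi_a(\cdot;1)$ satisfies $\Phi_a(\cdot;g)=\Gamma\,\tilde\Phi_a(\cdot;g)$ for every $g$. By (3) for the second model, $\Gamma$ has no poles. By symmetry it has no zeros. Write $\Gamma=e^{q_a}$ as in Lemma A.1.

The inequality $r|x|\le|x|^p+r^{p/(p-1)}$ shows that $m(r)$ can be taken to grow polynomially, so $q_a$ is a polynomial. It is real because $\Gamma>0$ on $\mathbb R$. Also $q_a'(0)=0$, because both signals have mean $\mathbb E_aY$. Under (S), the inequality $r|x|\le cx^2+r^2/(4c)$ gives $m(r)=o(r^2)$, so $q_a=0$.

If $q_a=0$, Fourier uniqueness gives equality of the laws of $(X,W)$. By (5), the characteristic functions of the noises agree away from the isolated zeros of $\Phi_a(it;1)$. By continuity they agree everywhere. ∎

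*Proof of Theorem 3.2.* Condition (S) implies (1), so Lemma A.2 covers that case.

Under (N), the functions $M(z)=\mathbb E_ae^{z\varepsilon}$ and $\tilde M(z)=\mathbb E_ae^{z\tilde\varepsilon}$ are entire. Let $M(z_0)=0$ and $\theta=\operatorname{Re}z_0$. Then
$$\mathbb E_ae^{2\theta\tilde X}\,\tilde M(2\theta)=\mathbb E_ae^{2\theta Y}=\mathbb E_ae^{2\theta X}\,M(2\theta)<\infty .$$
So on the line $\operatorname{Re}z=\theta$, both $\Phi_a(\cdot;g)$ and $\tilde\Phi_a(\cdot;g)$ are defined and continuous, and $\Phi_aM=\tilde\Phi_a\tilde M$. By (3), choose $g$ with $\tilde\Phi_a(z_0;g)\ne0$. Then $\tilde M/M$ stays bounded as $z\to z_0$ along this line, so $z_0$ is not a pole.

Hence $\tilde M/M$ has no poles and, by symmetry, no zeros. Lemma A.1 with $m(r)=o(r^2)$ gives $\tilde M=e^{cz}M$, and $c=0$ because both noises are centred. So $\nu_a=\tilde\nu_a$. Finally, cancel $M(it)$ in (5) away from its isolated zeros and use continuity. ∎

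*Proof of Corollary 3.3.* Under either hypothesis, the law of $W$ given $\gamma_a(U)$ is unchanged by conditioning on $A=a$. Therefore
$$\mathbb E[F(\gamma_a(U),W)]=\mathbb E_a[\omega_a(X)F(X,W)]$$
whenever the left side is absolutely convergent. Taking $F=h(W)$ gives $\mathbb E[h(W)]=\mathbb E_a[\omega_a(X)X]=f_{\rm struct}(a)$, which is (a).

Taking $F=g(W)$ shows that $\omega_a$ solves (2). The difference of two solutions is a function of $U$ with zero conditional mean given $W$, so uniqueness follows from Assumption 2.2. The formula for $Q_a$ is its definition. ∎

## B Identifiability across Treatment Levels

Now both models satisfy the hypotheses of Theorem 3.1. Set $\sigma=2$ under (i) and $\sigma=1$ under (ii). Let $\mathcal G$ consist of the indicators of a countable algebra generating the Borel sets of the proxy space. Applying completeness to $\psi/\rho_a$ gives, in each model,
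$$\psi\in L^\sigma(\mu),\quad\int\psi\,l_g\,d\mu=0\ \text{ for all }g\in\mathcal G\quad\Longrightarrow\quad\psi=0.\tag{6}$$
Assumption 2.2 also says that the linear space of all $l_g$ is dense in $L^2(\mu_a)$.

### B.1 The kernel linking the two models

Call a real polynomial $q$ *smoothing* if, for some $\theta\in\mathbb R$ and $c,C>0$,
$$\operatorname{Re}q(\theta+it)\le C-ct^2\quad\text{for all }t\in\mathbb R.$$
Let $q=\sum_{j\le d}c_jz^j$ have degree $d\ge2$. Then $\operatorname{Re}q(\theta+it)$ is an even polynomial in $t$.

- If $d$ is even, its leading term is $(-1)^{d/2}c_dt^d$. So exactly one of $q,-q$ is smoothing, and we take $\theta=0$.
- If $d$ is odd, the coefficient of $t^{d-1}$ is $(-1)^{(d-1)/2}(dc_d\theta+c_{d-1})$, which takes both signs as $\theta$ varies. So both $q$ and $-q$ are smoothing.

Every nonzero $q_a$ has degree at least two. Exchanging the two models replaces every $q_a$ by $-q_a$.

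Suppose that $q_a$ is smoothing, and define
$$k_a(x)=\frac1{2\pi}\int_{\mathbb R}e^{q_a(\theta+it)-(\theta+it)x}\,dt .$$
This function is entire and not identically zero. On $\mathbb R$ it is real, with $|k_a(x)|\le Ce^{-\theta x}$. Integrating $\frac{d}{dz}e^{q_a(z)-zx}$ along $\operatorname{Re}z=\theta$ gives $q_a'(-\partial)k_a=xk_a$, where $\partial=d/dx$. Hence, for every real $s$,
$$D_a\,k_a(\cdot-s)=s\,k_a(\cdot-s),\qquad\text{where }D_a=x-q_a'(-\partial).\tag{7}$$

By (4), $\Phi_a(\theta+it;g)$ has Gaussian decay in $t$. Fourier inversion shows that the signed measure $\mathbb E_a[g(W)\mathbf 1(X\in dx)]$ has the entire density
$$N_a(x;g)=\frac1{2\pi}\int e^{-(\theta+it)x}\Phi_a(\theta+it;g)\,dt=\int k_a(x-\tilde\gamma_a(v))\,\tilde l_g(v)\,\tilde\mu_a(dv).\tag{8}$$
In particular, $X$ given $A=a$ has the density $N_a(x):=N_a(x;1)$, which is positive outside a discrete set. So the law of $\gamma_a(U)$ is equivalent to Lebesgue measure, and $\mu$ has no atoms. Since $\gamma_a$ is injective, for almost every $u$,
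$$l_g(u)=\frac{N_a(\gamma_a(u);g)}{N_a(\gamma_a(u))}=\int G_a(u,v)\,\tilde l_g(v)\,\tilde\mu(dv),\tag{9}$$
where
$$G_a(u,v)=\frac{\tilde\rho_a(v)\,k_a(\gamma_a(u)-\tilde\gamma_a(v))}{N_a(\gamma_a(u))}.$$
By (1) and the bound on $k_a$, we have $G_a(u,\cdot)\in L^\sigma(\tilde\mu)$.

**Lemma B.1.** *Let $q_a$ be smoothing. Then $q_b\neq0$ for every $b$. Under (i), if $q_a$ and $q_b$ both have even degree, then $q_b$ is smoothing.*

*Proof.* We first show that there cannot be a finite measurable function $C(u)$ and a weight $1\le\psi\in L^\sigma(\mu)$ such that, for every $g$,
$$|l_g(u)|\le C(u)\int|l_g|\,\psi\,d\mu\quad\text{for almost every }u.\tag{10}$$
By (6) and the Hahn–Banach theorem, the $l_g$ are dense in $L^1(\psi\mu)$. Passing to almost everywhere convergent subsequences extends (10) to all of $L^1(\psi\mu)$. Choose $c$ with $\mu(C\le c)>0$. Since $\mu$ has no atoms, this set has subsets of arbitrarily small positive $\psi\mu$-measure. Their indicators violate (10).

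From (9) we have, for a finite measurable $C(u)$,
$$|l_g(u)|\le C(u)\int|\tilde l_g|\,e^{\theta\tilde\gamma_a}\,d\tilde\mu_a.\tag{11}$$

Suppose that $q_b=0$. Then $(X,W)$ has the same law given $A=b$ in both models. By injectivity, $l_g=\lambda_g\circ\gamma_b$ and $\tilde l_g=\lambda_g\circ\tilde\gamma_b$, where $\lambda_g(x)=\mathbb E_b[g(W)\mid X=x]$. Write $e^{\theta\tilde\gamma_a}\,d\tilde\mu_a/d\tilde\mu_b=\chi\circ\tilde\gamma_b$. Given $A=b$, the variable $\chi(X)$ is integrable, and under (i) it is square integrable. The integral in (11) equals
$$\mathbb E_b\big[|\lambda_g(X)|\chi(X)\big]=\int|l_g|\,(\chi\circ\gamma_b)\,\rho_b\,d\mu .$$
This gives (10) with $\psi=1+(\chi\circ\gamma_b)\rho_b$, a contradiction.

Now assume (i), let both degrees be even, and suppose that $-q_b$ is smoothing. Construct $\tilde k_b$ from $-q_b$ with the models exchanged. Since $\theta=0$, it is the Fourier transform of a Schwartz function, and so is integrable. The exchanged versions of (8) and (9) give
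$$\int|\tilde l_g|\,d\tilde\mu_b=\int|\tilde N_b(x;g)|\,dx\le\|\tilde k_b\|_{L^1}\int|l_g|\,d\mu_b .$$
Combine this with (11), in which $\theta=0$, and with strict overlap. We obtain (10) with $\psi=1$, again a contradiction. ∎

### B.2 Commuting operators

The next fact belongs to the classical theory of commuting differential operators (Burchnall and Chaundy, 1923; Dixmier, 1968). We include a proof.

**Lemma B.2.** *Let $D=x-P(\partial)$, where $P$ is a polynomial of degree $n\ge1$. Let $L$ be a linear differential operator with analytic coefficients on an interval. If $[L,D]=0$, then $L$ is a polynomial in $D$.*

*Proof.* We use induction on the order $m$ of $L$, starting from $L=0$. Let $\ell$ be the leading coefficient of $L$. The coefficient of $\partial^{m+n-1}$ in $[L,D]$ is a nonzero multiple of $\ell'$, so $\ell$ is constant. The operator $[\partial,L]$ is obtained by differentiating the coefficients of $L$, so it has order less than $m$.

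Since $[\partial,D]=1$, the Jacobi identity shows that $[\partial,L]$ commutes with $D$. By induction, $[\partial,L]=\Pi'(D)$ for some polynomial $\Pi$. Also $[\partial,\Pi(D)]=\Pi'(D)$. Hence $L-\Pi(D)$ commutes with $\partial$, and so equals $S(\partial)$ for a polynomial $S$. Finally, $0=[S(\partial),D]=S'(\partial)$, so $S$ is constant. ∎

**Lemma B.3.** *Let $q_a$ and $q_b$ both be smoothing. Then, almost everywhere, $\gamma_a$ is a nonconstant affine function of $\gamma_b$, and $\tilde\gamma_a$ is a nonconstant affine function of $\tilde\gamma_b$. Moreover, $d\mu_a/d\mu_b=e^{\zeta(\gamma_b)}$ for a real polynomial $\zeta$ of degree at most two.*

*Proof.* The conclusion is symmetric in $a$ and $b$, so assume $\deg q_a\le\deg q_b$.

*Step 1: a functional equation.* For almost every $u$, (9) holds for both treatments and all $g\in\mathcal G$. By (6) in the second model, $G_a=G_b$ almost everywhere for $\mu\otimes\tilde\mu$. Write $\gamma_a=T\circ\gamma_b$ with $T$ measurable, and set
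$$H_v=\tilde\rho_a(v)\,k_a(\cdot-\tilde\gamma_a(v)),\qquad F_v=\tilde\rho_b(v)\,k_b(\cdot-\tilde\gamma_b(v)).$$
By Fubini's theorem, there is a set $\mathcal V$ of full $\tilde\mu$-measure such that, for each $v\in\mathcal V$,
$$\frac{H_v(T(x))}{N_a(T(x))}=\frac{F_v(x)}{N_b(x)}\quad\text{for Lebesgue-almost every }x.\tag{12}$$
Shrink $\mathcal V$ so that $\tilde\gamma_a,\tilde\gamma_b$ are injective on it and $\tilde\rho_a,\tilde\rho_b$ are positive and finite.

The set $\mathcal V$ is infinite. Otherwise (9) would confine the $l_g$ to a finite-dimensional space, whereas they are dense in $L^2(\mu_a)$ and $\mu_a$ has no atoms. By (7), the $F_v$ are eigenfunctions of $D_b$ with distinct eigenvalues, so they are linearly independent on every interval. The same holds for the $H_v$.

*Step 2: an analytic branch of $T$.* Fix distinct $v_0,v_1\in\mathcal V$. The meromorphic functions $R_a=H_{v_1}/H_{v_0}$ and $R_b=F_{v_1}/F_{v_0}$ are nonconstant. Deleting the zeros of $H_{v_0}$ and $R_a'$ from $\mathbb R$ leaves countably many open intervals, on each of which $R_a$ is an analytic diffeomorphism onto its image. Do the same for $F_{v_0}$ and $R_b'$.

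Since $\gamma_a(U)$ has a density, $T(x)$ avoids the deleted points for almost every $x$. By (12), $R_a\circ T=R_b$ almost everywhere. Hence there are intervals $I_a,I_b$ from the two families, and a set $S\subset I_b$ of positive measure, such that $T(S)\subset I_a$ and $R_a\circ T=R_b$ on $S$.

On the open interval $I=\{x\in I_b:R_b(x)\in R_a(I_a)\}$, which contains $S$, define
$$\tau=(R_a|_{I_a})^{-1}\circ R_b,\qquad \alpha=(H_{v_0}\circ\tau)/F_{v_0}.$$
These functions are analytic, $\tau'$ and $\alpha$ do not vanish, and $\tau=T$ on $S$. Dividing (12) for $v$ by (12) for $v_0$ gives
$$H_v\circ\tau=\alpha F_v\qquad(v\in\mathcal V)\tag{13}$$
almost everywhere on $S$. By analyticity, (13) holds on all of $I$.

*Step 3: the operators commute.* Put $\eta=\alpha'/\alpha$, and define on $I$ the operator
$$L=\tau-q_a'\Big(-\frac1{\tau'}(\partial+\eta)\Big).$$
This is $D_a$ after the change of variable $\tau$ and conjugation by $\alpha$. By (7) and (13),
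$$LF_v=\tilde\gamma_a(v)F_v,\qquad D_bF_v=\tilde\gamma_b(v)F_v .$$
So $[L,D_b]$ annihilates every $F_v$. A nonzero differential operator has a finite-dimensional kernel on any interval where its leading coefficient does not vanish. Therefore $[L,D_b]=0$, and Lemma B.2 gives $L=\Pi(D_b)$ for a polynomial $\Pi$.

The order of $L$ is $n=\deg q_a-1\ge1$, and that of $D_b$ is at least $n$. So $\Pi$ has degree one and the two orders are equal. Comparing eigenvalues gives $\tilde\gamma_a=\Pi(\tilde\gamma_b)$ on $\mathcal V$.

Comparing coefficients of $\partial^n$ in $L=\Pi(D_b)$ shows that $\tau'$ is a constant $\kappa\ne0$. Comparing coefficients of $\partial^{n-1}$ then shows that $\eta$ is constant if $n\ge2$, and affine if $n=1$. Thus $\tau$ is affine and $\log|\alpha|$ is a polynomial of degree at most two.

*Step 4: from the interval to the line.* Extend $\tau$ and $\alpha$ to $\mathbb R$ by these formulas. Since $H_v$ and $F_v$ are entire, (13) holds on $\mathbb R$. Integrating it against $\tilde l_g\,d\tilde\mu$ gives
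$$N_a(\tau(x);g)=\alpha(x)N_b(x;g).\tag{14}$$
Taking $g=1$ shows that $\alpha>0$. Let $\lambda_g=N_a(\cdot;g)/N_a$. By (9) and (14),
$$\lambda_g\circ\gamma_a=l_g=\lambda_g\circ\tau\circ\gamma_b\quad\text{almost everywhere}.$$
By density in $L^2(\mu_a)$, choose $g_j$ with $l_{g_j}\to\gamma_a$ almost everywhere. Then $\lambda_{g_j}(y)\to y$ for Lebesgue-almost every $y$. The variable $\tau(\gamma_b(U))$ has a density, so passing to the limit gives $\gamma_a=\tau\circ\gamma_b$ almost everywhere.

Consequently, under $\mu_a$ the variable $\gamma_b$ has density $|\kappa|\,N_a\circ\tau=|\kappa|\alpha N_b$. Under $\mu_b$ it has density $N_b$. Since $\gamma_b$ is injective, $d\mu_a/d\mu_b=|\kappa|\,\alpha\circ\gamma_b$. ∎

### B.3 Proof of Theorem 3.1

Suppose first that $q_a=0$ for every $a$. By Lemma A.2, the models share $\nu_a$ and the law of $(X,W)$ given $A=a$. As in the proof of Corollary 3.3, both $\omega_a$ and $\tilde\omega_a$ solve (2). They are integrable, and under (i) they are bounded. Completeness gives $\omega_a=\tilde\omega_a$, so $Q_a=\tilde Q_a$.

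Suppose instead that some $q_a$ is nonzero. Lemma B.1, applied with the models exchanged if necessary, shows that every $q_b$ is nonzero.

Under (ii), for each $j\in\{1,2,3\}$ at least one of $q_{a_j},-q_{a_j}$ is smoothing. So, after a possible exchange of the models, two of the three polynomials are smoothing. Lemma B.3 makes the corresponding responses affine functions of each other. This contradicts (ii).

Under (i), take any two treatments $a,b$. After a possible exchange of the models, both $q_a$ and $q_b$ are smoothing. This is automatic if one degree is odd, and follows from Lemma B.1 if both are even. Lemma B.3 gives $d\mu_a/d\mu_b=e^{\zeta(\gamma_b)}$. The law of $\gamma_b$ is equivalent to Lebesgue measure, so strict overlap makes the polynomial $\zeta$ bounded on $\mathbb R$. Hence $\zeta$ is constant and $\mu_a=\mu_b$.

It follows that the observed law of $W$ given $A=a$ does not depend on $a$. In each model, therefore,
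$$\mathbb E_a\big[(1-1/\rho_a(U))\,g(W)\big]=\mathbb E_a[g(W)]-\mathbb E[g(W)]=0\quad\text{for all }g.$$
Assumption 2.2 gives $\rho_a=1$. So neither model is confounded, and both $Q_a$ and $\tilde Q_a$ equal the observed law of $Y$ given $A=a$. ∎

## C Consistency

*Proof of Proposition 4.1.* Let $z_j$ be the zeros of $\Lambda[e^{zx}]$, listed with multiplicity. Jensen's formula gives
$$J(\Lambda)=2\pi\int_0^\infty\sum_j\log^+\frac r{|z_j|}\;re^{-r^2}dr,\qquad 0\le\sum_j\log^+\frac r{|z_j|}\le Br .$$
Thus $J$ is bounded and nonnegative, and each zero contributes a strictly positive amount. Weak convergence of $\Lambda$ implies locally uniform convergence of $\Lambda[e^{zx}]$. By Hurwitz's theorem and dominated convergence, $J$ is weakly continuous.

Let $\Lambda_0$ be the law of $(X,W)$ given $A=a$, and let $\Lambda_n^\circ$ give mass $\beta_i$ to the true pair $(X_i,W_i)$. Let $F$ be a Lipschitz Hilbert-valued function with uniformly bounded conditional second moments. A bias–variance decomposition gives
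$$\mathbb E\Big[\big\|\textstyle\sum_i\beta_iF(X_i,Y_i,W_i)-\mathbb E_aF\big\|^2\ \Big|\ A_1,\dots,A_n\Big]\le C_F\,\delta_n .$$
The constant is uniform over the functions appearing in $\mathcal L_n$. The population version of $\mathcal L_n$ vanishes at $\Lambda_0$, by the first equality in (5) and because $\mathbb E_aX=\mathbb E_aY$. Hence $\mathcal L_n(\Lambda_n^\circ)=O_P(\delta_n)$.

Every subsequence therefore has a further subsequence along which, almost surely:

- $\delta_n\to0$ and $\mathcal L_n(\Lambda_n^\circ)/\sqrt{\delta_n}\to0$;
- $\Lambda_n^\circ\to\Lambda_0$ and $\hat P\to\mathbb P_{Y,W\mid A=a}$ weakly;
- $\hat P[y]\to\mathbb E_aY$ and $n^{-1}\sum_i\phi(W_i)\to\mathbb E\phi(W)$.

Fix such a realization and write $\hat\Lambda_n=\Lambda_{\hat{\mathbf x}}$. Comparing the first-stage criterion at $\hat\Lambda_n$ and at $\Lambda_n^\circ$ gives
$$\mathcal L_n(\hat\Lambda_n)\to0,\qquad\limsup J(\hat\Lambda_n)\le J(\Lambda_0).$$
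The laws $\hat\Lambda_n$ are tight, because their first coordinate is bounded and their second marginal converges. Let $\Lambda$ be a limit point. It has zero population loss, and $J(\Lambda)\le J(\Lambda_0)$.

Cancel the characteristic function of the noise near zero, use injectivity of the kernel embedding, and continue analytically. This gives
$$\Lambda[e^{zx}g(w)]=\Gamma(z)\,\Phi_a(z;g)\quad\text{for all }g,\qquad\text{where }\Gamma(z)=\frac{\Lambda[e^{zx}]}{\Phi_a(z;1)}.$$
By (3), $\Gamma$ is entire. Any zero of $\Gamma$ would give $J(\Lambda)>J(\Lambda_0)$, so there is none. Lemma A.1 with $m(r)=Br$ gives $\Gamma(z)=e^{cz}$, and $c=0$ because $\Lambda[x]=\mathbb E_aX$. Hence $\Lambda=\Lambda_0$, and $\hat\Lambda_n\to\Lambda_0$ weakly.

By (2), the second-stage criterion at $\omega_a$ now tends to zero, and so does its minimum. Any uniform limit point of $\hat\omega$ in the compact set $\Omega$ therefore solves (2). By Corollary 3.3(b), it equals $\omega_a$ almost surely under $\Lambda_0$. Thus
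$$\hat f(a)=\hat\Lambda_n[\hat\omega(x)x]\to\mathbb E_a[\omega_a(X)X]=f_{\rm struct}(a).$$
The original subsequence was arbitrary, so the convergence holds in probability. ∎
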